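\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\Sym{\mathbb S}
\def\A{\mathcal A}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{{\rm(\alph{enumi})}}

\begin{document}
\begin{center}
{\bf\large Nearly Convex Solvability Sets and Duality Gaps\\ in Semidefinite Programming}
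\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Relative interior conditions guarantee strong duality and solvability in convex optimization, but they say nothing about boundary parameters. We determine what can happen there for semidefinite programs whose right-hand side and cost vary affinely, assuming that each side is strictly feasible for some parameter. When the sets of primal and dual feasible parameters are spectrahedra, we characterize all triples formed by the sets of primal attainment, dual attainment, and zero duality gap. The only restrictions are semialgebraicity, Slater's theorem, and closedness of the zero-gap set along products of relatively open faces. For arbitrary sets of feasible parameters we characterize the zero-gap sets. We also show that the sets on which the optimality conditions are solvable are exactly the semialgebraic nearly convex sets whose closure is a product of two full-dimensional spectrahedral shadows.}

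\section{Introduction}

A set $\Omega\subset\R^n$ is {\em nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$. Such sets entered optimization through Minty's theorem on the domain of a maximally monotone operator~\cite{Minty}. It implies that the parameters at which a convex program has a Lagrange multiplier form a nearly convex set. Their calculus was developed in \cite{BKW,MMW}. Huy, Nam and Yen~\cite{HNY} extended it to optimal value functions and derived strong duality at the relative interior points of the set of feasible parameters \cite[Theorem~5.2 and Corollary~7.2]{HNY}. This theory leaves the boundary unspecified, and one may ask whether well-structured problems obey further laws there. Linear programs do: if both sides are feasible, then both are solvable and there is no gap. We study the question for semidefinite programs.

Failures of conic duality have a long history. Ben-Israel, Charnes and Kortanek~\cite{BCK} classified the possible states of one dual pair, and Ramana~\cite{Ramana} found an extended dual without a gap. Tun\c{c}el and Wolkowicz~\cite{TW} and Pataki~\cite{Pataki,Pataki2} analyzed the constraint systems for which some objective behaves badly. Much less is known about the {\em set} of parameters at which a given failure occurs. The closest work known to us is that of Moffat, Moursi and Wang~\cite{MMW}. Starting from an example of Rockafellar~\cite{R}, they realized planar polyhedra with their edges removed and their vertices kept as domains of subdifferentials, and they asked which nearly convex sets arise in this way.

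In this paper, a {\em family} is a collection of dual pairs
\begin{align}
&\mbox{minimize }\ \la c(v),\xi\ra&&\mbox{subject to }\ B(u)+\A\xi\succeq0,\label{primal}\\
&\mbox{maximize }\ -\la B(u),\Lambda\ra&&\mbox{subject to }\ \A^*\Lambda=c(v),\ \ \Lambda\succeq0,\label{dual}
\end{align}
indexed by $(u,v)\in\R^m\times\R^n$, where $\A$ is linear and injective and $B,c$ are affine. The family is {\em regular} if \eqref{primal} is strictly feasible for some $u$ and \eqref{dual} is strictly feasible for some $v$. Its {\em feasibility sets} $U$ and $V$ consist of the parameters for which \eqref{primal} and \eqref{dual}, respectively, are feasible. On $U\times V$ both optimal values $p(u,v)\ge d(u,v)$ are finite. Let $P$, $D$, $Z$ be the subsets of $U\times V$ on which $p$ is attained, $d$ is attained, and $p=d$, respectively. We call $(U,V,P,D,Z)$ the {\em profile} of the family. The profile of a regular family is semialgebraic and obeys three laws:
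\begin{itemize}
\item[(L1)] $U\times\inte V\subset P\cap Z$.
\item[(L2)] $(\inte U)\times V\subset D\cap Z$.
\item[(L3)] $Z\cap(F\times G)$ is closed in $F\times G$ for all relatively open convex sets $F\subset U$, $G\subset V$.
\end{itemize}

Our main result, Theorem~\ref{main}, says that when $U$ and $V$ are spectrahedra there are no other laws: every semialgebraic triple $(P,D,Z)$ satisfying (L1)--(L3) occurs. Two further classifications need no such assumption on $U$ and $V$. Theorem~\ref{gaps} describes all triples $(U,V,Z)$. Corollary~\ref{KKT} describes all sets $P\cap D\cap Z$ and is a converse of Minty's theorem within semidefinite programming.

The main difficulty is that (L3) allows the gap to be concentrated on an arbitrary algebraic relation between the faces of $U$ and the faces of $V$, although $u$ enters only the constraint and $v$ only the cost. We express such a relation as an inclusion between the kernels of two matrices. We then convert this inclusion into a gap without destroying attainment.

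Section 2 collects preliminaries and proves the necessity of the laws. Section 3 shows how to read a profile from the optimal value function. Attainment is treated in Section 4 and duality gaps in Section 5. Section 6 contains the classification theorems.

We use the notation of \cite{R}. The Euclidean norm is $|\cdot|$, and $\delta_C$ is the indicator function of $C$. The space $\Sym^a$ of symmetric $a\times a$ matrices carries the trace inner product and the order $\succeq$ of the positive semidefinite cone $\Sym^a_+$. The cases $m=0$ and $n=0$ are allowed.

\section{Preliminaries on Semidefinite Representations}

This section recalls the facts on representable and semialgebraic sets that we need.

A {\em spectrahedron} is a set $\{w\mid M(w)\succeq0\}$ with $M$ affine, and a {\em (spectrahedral) shadow} is a projection of a spectrahedron. Shadows are convex and semialgebraic; the converse is false~\cite{Sch}. A function is {\em representable} if its epigraph is a shadow. The following facts are standard \cite{BN,GN}. Shadows are preserved by products, finite intersections, affine images and preimages, and closure. The Fenchel conjugate of a representable function is representable. So are convex quadratics, the functions $-\sqrt{s\tau}$ on $\R^2_+$ and $-\sqrt{1-\tau^2}$ on $[-1,1]$, and the sum of the $j$ largest eigenvalues of a symmetric matrix.

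Besides the Tarski--Seidenberg theorem, we use the following results; see \cite[Section~2.1 and Theorems~2.7.2 and 9.3.2]{BCR}.

\begin{Theorem}\label{SA}
\begin{enumerate}
\item Every semialgebraic set is a finite union of sets $\{\gamma=0,\ q_1<0,\dots,q_j<0\}$ with polynomials $\gamma,q_i$.
\item Every open semialgebraic set is a finite union of sets $\{q_1<0,\dots,q_j<0\}$.
\item {\rm(Hardt)} Let $W\subset\Theta$ be semialgebraic sets and let $\pi$ be a continuous semialgebraic mapping on $\Theta$. Then $\pi(\Theta)$ has a finite semialgebraic partition with the following property. For each member $T$ there are a fiber $\Theta_0$ of $\pi$ and a homeomorphism $T\times\Theta_0\to\pi^{-1}(T)$ over $T$ that maps $T\times(W\cap\Theta_0)$ onto $W\cap\pi^{-1}(T)$.
\end{enumerate}
\end{Theorem}

The next proposition gives the easy half of all our characterizations.

\begin{Proposition}\label{nec}
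For every family, $U$ and $V$ are shadows, $P,D,Z$ are semialgebraic, and {\rm(L3)} holds. If the family is regular, then $U$ and $V$ have nonempty interior and {\rm(L1)}, {\rm(L2)} hold.
\end{Proposition}
{\bf Proof.} The sets $U,V$ are shadows by definition, and $P,D,Z$ are semialgebraic by the Tarski--Seidenberg theorem. The finite functions $p$ and $d$ are convex in $u$ and concave in $v$. They are therefore continuous on $F\times G$ by \cite[Theorem~35.1]{R}, which gives (L3).

Since $\A^*$ is surjective, strict feasibility on either side persists under small changes of the parameter. Thus $U$ and $V$ have interior points in the regular case. Each point of $\inte U$ is a proper convex combination of a strictly feasible parameter and a feasible one, so it is strictly feasible. The same holds for $\inte V$. The conic duality theorem \cite{BN} now gives (L1) and (L2). $\h$

\medskip
We also need a normal form, obtained by the usual facial reduction argument.

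\begin{Lemma}\label{normal}
A shadow $E$ with nonempty interior can be written as
$$E=\{w\mid M(w)+\mathcal C\zeta\succeq0\ \mbox{for some }\zeta\}$$
with $M$ affine, $\mathcal C$ linear, and the inequality strictly feasible. If $E$ is a spectrahedron, then no variable $\zeta$ is needed. If $E$ is closed, we may assume that $\mathcal C\zeta\succeq0$ only for $\zeta=0$.
\end{Lemma}
{\bf Proof.} Take a representation with the least matrix size, without $\zeta$ in the spectrahedral case. Let $\Sigma$ be the set of feasible pairs $(w,\zeta)$. Its affine hull projects onto the whole $w$-space, so after changing $\zeta$ we may assume that $\Sigma$ has nonempty interior. The range of the matrix at an interior point of $\Sigma$ then contains the ranges of all the matrices $M(w)+\mathcal C\zeta$. Compression to this range gives another representation of $E$. By minimality, the matrix at that point is positive definite.

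Let $E$ be closed and suppose that $\Delta=\mathcal C\zeta_0\succeq0$ is nonzero. Compression to $\ker\Delta$ defines a shadow $E'\supset E$. If the compressed matrix is positive definite at $(w,\zeta)$, then $M(w)+\mathcal C(\zeta+\lambda\zeta_0)\succ0$ for large $\lambda$, so $w\in E$. Such points $w$ are dense in $E'$. Hence $E'=E$, contradicting minimality. It remains to restrict $\zeta$ to a complement of $\ker\mathcal C$. $\h$

\section{Optimal Value Functions and Their Profiles}

In this section, we replace families by perturbation functions and then by optimal value functions, which can be added.

Let $f\colon\R^n\times\R^m\to(-\infty,\infty]$ be proper, lower semicontinuous (l.s.c.) and representable. Put
\begin{align*}
p_f(u,v)&=\inf_x\{f(x,u)-\la v,x\ra\},& U&=\{u\mid f(\cdot,u)\not\equiv\infty\},\\
d_f(u,v)&=\sup_y\{\la u,y\ra-f^*(v,y)\},& V&=\{v\mid f^*(v,\cdot)\not\equiv\infty\}.
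\end{align*}
We call $f$ a {\em model} if $U$ and $V$ have nonempty interior. Its profile is defined from $p_f$ and $d_f$ as in the introduction. Since $f^*(v,\cdot)=p_f(\cdot,v)^*$, we have $v\in V$ exactly when $p_f(\cdot,v)$ has an affine minorant. The {\em transposed model} $(y,v)\mapsto f^*(v,y)$ has primal value $-d_f$ and dual value $-p_f$. It thus interchanges $u$ with $v$, $U$ with $V$, and $P$ with $D$, and it preserves $Z$.

Fix $u_0\in\inte U$ and $v_0\in\inte V$, and write $u_\e=u+\e(u_0-u)$ and $v_\e=v+\e(v_0-v)$. All limits and $O$-estimates refer to $\e\downarrow0$ with $(u,v)$ fixed.

\begin{Lemma}\label{radial}
For a model $f$ we have $p_f=d_f$ on $(\inte U)\times V$ and on $U\times\inte V$. For all $(u,v)\in U\times V$:
\begin{enumerate}
\item $p_f(u,v)=\lim p_f(u,v_\e)$ and $d_f(u,v)=\lim p_f(u_\e,v)$;
\item $(u,v)\in P$ if and only if $p_f(u,v_\e)-p_f(u,v)=O(\e)$;
\item $(u,v)\in D$ if and only if $p_f(u_\e,v)-d_f(u,v)=O(\e)$.
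\end{enumerate}
\end{Lemma}
{\bf Proof.} The function $-p_f(u,\cdot)=f(\cdot,u)^*$ is proper, l.s.c.\ and convex, and its subgradients at $v$ are the primal solutions. The function $d_f(\cdot,v)$ is the closure of the proper convex function $p_f(\cdot,v)$, and its subgradients at $u$ are the dual solutions. Hence $p_f=d_f$ on $(\inte U)\times V$, and transposition gives the other equality. Assertion (a) follows from \cite[Theorem~7.5]{R}. A proper convex function is subdifferentiable at a point of its domain exactly when its directional derivative toward an interior point of the domain is finite \cite[Theorem~23.3]{R}. This gives (b) and (c). $\h$

\medskip
The next proposition returns from models to the pairs \eqref{primal}--\eqref{dual}.

\begin{Proposition}\label{realize}
The profile of every model is the profile of a regular family.
\end{Proposition}
{\bf Proof.} Replace $f$ by the model $\min_{x'}\{f(x',u)+\frac12|x-x'|^2\}$. This subtracts $\frac12|v|^2$ from both values and does not change the profile. Now $\dom f=\R^n\times U$, so $\epi f$ has nonempty interior. Apply Lemma~\ref{normal} to get
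$$\epi f=\{(x,u,t)\mid B(u)+\A(x,t,\zeta)\succeq0\ \mbox{for some }\zeta\},\qquad B(u)=B_0+\mathcal Bu.$$
Put $\xi=(x,t,\zeta)$ and $\la c(v),\xi\ra=t-\la v,x\ra$. Problem \eqref{primal} has the same feasibility, value and attainment as the problem defining $p_f$, and it is strictly feasible for some $u$.

Treating $u$ as a variable too, we obtain from conic duality that
$$-f^*(v,y)=\max\{-\la B_0,\Lambda\ra\mid \Lambda\succeq0,\ \A^*\Lambda=c(v),\ \mathcal B^*\Lambda=-y\},$$
where $\max\emptyset=-\infty$. For such $\Lambda$ we have $-\la B(u),\Lambda\ra=\la u,y\ra-\la B_0,\Lambda\ra$. Thus \eqref{dual} has the same feasibility, value and attainment as the problem defining $d_f$.

Finally, suppose that $\A\xi\succeq0$ and $\la c(v_0),\xi\ra\le0$. Then $(x,0,t)$ is a recession direction of $\epi f$, so $\la v,x\ra\le t\le\la v_0,x\ra$ for all $v\in V$. Hence $x=0$ and $t=0$, and then $\zeta=0$ by the choice of the representation. It follows that $\A$ is injective and that $c(v_0)$ is interior to the dual cone of $\{\xi\mid\A\xi\succeq0\}$. This dual cone is the closure of $\{\A^*\Lambda\mid\Lambda\succeq0\}$, so $c(v_0)=\A^*\Lambda$ for some $\Lambda\succ0$. $\h$

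\medskip
Now let $U$ and $V$ be {\em closed} shadows with nonempty interior. A function $p\colon U\times V\to\R$ is {\em admissible} if $p(\cdot,v)$ is l.s.c.\ for each $v\in\inte V$ and there is a shadow $E$ such that
\begin{equation}\label{adm}
p(u,v)=\inf\{t-\la v,x\ra\mid (u,x,t)\in E\},\qquad (u,v)\in U\times V.
\end{equation}
Representations of this kind were studied by Juditsky and Nemirovski~\cite{JN}.

\begin{Proposition}\label{sum}
\begin{enumerate}
\item If $f$ is a model with feasibility sets $U,V$, then $p_f$ is admissible.
\item If $p$ is admissible, then $p-\frac12|v|^2=p_f$ on $U\times V$ for a model $f$ with feasibility sets $U,V$. Its profile, called the profile of $p$, is given by the tests of Lemma~{\rm\ref{radial}} applied to $p$ and $d(u,v):=\lim p(u_\e,v)$.
\item A finite sum of admissible functions is admissible. Each of its sets $P,D,Z$ is the intersection of the corresponding sets of the summands.
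\end{enumerate}
\end{Proposition}
{\bf Proof.} For (a), use $\epi f$ in \eqref{adm} and recall that $p_f(\cdot,v)=d_f(\cdot,v)$ on $U$ for $v\in\inte V$.

For (b), consider the finite representable function $\sigma=(\frac12|\cdot|^2+\delta_V)^*$. Put
$$f(x,u)=\inf\{t+\sigma(x-x')\mid(u,x',t)\in E\}\quad\mbox{for }u\in U,$$
and $f=\infty$ otherwise. For $u\in U$, the value $p_f(u,v)$ equals $p(u,v)-\frac12|v|^2$ if $v\in V$ and $-\infty$ if $v\notin V$. The function $f(\cdot,u)$ is finite and convex, so it equals its biconjugate:
$$f(x,u)=\sup_{v\in\inte V}\{p(u,v)-\tfrac12|v|^2+\la v,x\ra\}.$$
Thus $f$ is l.s.c. Its epigraph is the closure of a shadow, hence a shadow. For $v\in V$ the finite convex function $p(\cdot,v)$ has an affine minorant, so the feasibility sets are $U$ and $V$. The term $\frac12|v|^2$ does not affect the tests.

For (c), add the variables $(x,t)$ of the representations \eqref{adm}. Every summand satisfies $p\ge d$. By concavity and convexity, it also satisfies $p(u,v_\e)-p(u,v)\ge-C\e$ and $p(u_\e,v)-d(u,v)\le C\e$. Hence the sum passes one of the three tests exactly when every summand does. $\h$

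\section{Attainment Sets and Near Convexity}

This section shows that attainment can be destroyed on any semialgebraic set of boundary parameters. We first make polynomials available as small perturbations of a quadratic; more general results of this type are due to Helton and Nie~\cite{HN}.

\begin{Lemma}\label{poly}
Let $q$ be a polynomial and let $C$ be a compact box. Then $|\cdot|^2+\eta q+\delta_C$ is representable, and in particular convex, for all small $\eta>0$.
\end{Lemma}
{\bf Proof.} Write $q=\sum_ic_i\ell_i^{k_i}$ with linear forms $\ell_i$. For large $\lambda$, each polynomial $\psi_i(\tau)=\lambda\tau^2+c_i\tau^{k_i}$ is convex on the interval $\ell_i(C)$. Its epigraph over that interval is the sum of a vertical ray and an affine image of the convex hull of an arc of the moment curve. This convex hull is a spectrahedron by the classical Hankel conditions. It remains to write
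$$|w|^2+\eta q(w)=\Big(|w|^2-\eta\lambda\sum_i\ell_i(w)^2\Big)+\eta\sum_i\psi_i(\ell_i(w))$$
and to note that the first term is a convex quadratic for small $\eta$. $\h$

\medskip
Next we encode both parameters in one bounded decision variable. Let $Q=[-1,1]^{m+n}$, write $z=(z',z'')\in\R^m\times\R^n$, and put
$$b(z;u,v)=|z'-u|^2-\la v,z''\ra-\sum_i\sqrt{1-z_i^2},\qquad p_0(u,v)=\min_{z\in Q}\{b(z;u,v)+|z|^2\}.$$
The minimizer $\Phi(u,v)$ is determined by the equations
$$\frac{z_i'}{\sqrt{1-(z_i')^2}}+4z_i'=2u_i,\qquad \frac{z_i''}{\sqrt{1-(z_i'')^2}}+2z_i''=v_i.$$
Thus $\Phi$ is a semialgebraic homeomorphism of $\R^{m+n}$ onto $\inte Q$. For a polynomial $q$ put
$$\varphi_q(z,s)=|z|^2+s^2+sq(z),\qquad (z,s)\in Q\times[0,1].$$
Only the sign of $q$ will matter. By Lemma~\ref{poly}, we may and always do multiply $q$ by a small positive number so that $\varphi_q$ is representable. The gradient inequality at $(\Phi(u,v),0)$ then gives
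\begin{equation}\label{key}
b(z;u,v)+\varphi_q(z,s)\ge p_0(u,v)+s\,q(\Phi(u,v))\quad\mbox{for all }(z,s)\in Q\times[0,1].
\end{equation}

\begin{Theorem}\label{att}
Let $U,V$ be closed shadows with nonempty interior. Let $P,D\subset U\times V$ be semialgebraic sets with $U\times\inte V\subset P$ and $(\inte U)\times V\subset D$. Then $(U,V,P,D,U\times V)$ is the profile of an admissible function, and hence of a regular family.
\end{Theorem}
{\bf Proof.} By Proposition~\ref{sum} and transposition, it suffices to treat the case $P=U\times V$. By Proposition~\ref{sum}(c) and Theorem~\ref{SA}(a), we may also assume that the set $W=(U\times V)\setminus D\subset(\bd U)\times V$ is nonempty and satisfies
$$\Phi(W)=\{z\mid q_i(z)\le0\ (i\in I),\ \ q_j(z)<0\ (j\in J)\}$$
for finite index sets $I,J$.

For $u\in U$, let $\theta(u)$ be the largest $\tau\in[0,1]$ such that $u\pm\tau e_i\in U$ for all coordinate vectors $e_i$. This is the $\ell^1$-distance to the complement of $U$, truncated at $1$. It is concave and Lipschitz, it vanishes exactly on $\bd U$, and $-\theta$ is representable. On $Q\times[0,1]$ define
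$$g(z,\tau)=\max\Big\{|z|^2-\sqrt\tau,\ \ \max_{i\in I}\min_{0\le s\le1}\big[\varphi_{q_i}(z,s)-\sqrt{s\tau}\big],\ \ \max_{j\in J}\min_{0\le s\le1}\varphi_{q_j}(z,s)\Big\}.$$
This function is continuous, representable, and nonincreasing in $\tau$, and $g(z,0)=|z|^2$. Hence
$$p(u,v)=\min_{z\in Q}\{b(z;u,v)+g(z,\theta(u))\}$$
is admissible. It is continuous and is Lipschitz in $v$, so it has primal attainment and zero gap everywhere.

Dual attainment is automatic for $u\in\inte U$. Let $u\in\bd U$, $v\in V$, $\bar z=\Phi(u,v)$ and $\tau=\theta(u_\e)$. Then $d(u,v)=p_0(u,v)$ and $\theta(u_0)\e\le\tau\le C\e$. Moreover, $b(z;u_\e,v)=b(z;u,v)+O(\e)$ uniformly in $z$.

Suppose that $(u,v)\notin W$. If $q_i(\bar z)>0$ for some $i\in I$, use \eqref{key} together with
$$\sqrt{s\tau}\le sq_i(\bar z)+\frac{\tau}{4q_i(\bar z)}.$$
Otherwise $q_j(\bar z)\ge0$ for some $j\in J$, and we use \eqref{key} alone. In both cases $p(u_\e,v)\ge p_0(u,v)-O(\e)$, so the dual value is attained.

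Suppose that $(u,v)\in W$, and evaluate $g$ at $\bar z$. The terms with $j\in J$ are constants smaller than $|\bar z|^2$. The choice $s=\sqrt\tau$ bounds each term with $i\in I$ by $|\bar z|^2+\tau-\tau^{3/4}$. For small $\e$ we obtain
$$p(u_\e,v)\le p_0(u,v)+O(\e)-\tfrac12\tau^{3/4},$$
so the dual value is not attained. $\h$

\medskip
The set $P\cap D\cap Z$ consists of the parameters at which the optimality conditions of \eqref{primal}--\eqref{dual} have a solution. These sets can now be described completely.

\begin{Corollary}\label{KKT}
A set $\Omega\subset\R^m\times\R^n$ equals $P\cap D\cap Z$ for some regular family if and only if it is semialgebraic and nearly convex, and $\overline\Omega$ is the product of a shadow in $\R^m$ and a shadow in $\R^n$, both with nonempty interior.
\end{Corollary}
{\bf Proof.} Necessity follows from Proposition~\ref{nec}, since $\inte U\times\inte V\subset\Omega\subset U\times V$. Conversely, write $\overline\Omega=U\times V$. Near convexity gives $\inte U\times\inte V\subset\Omega$. Apply Theorem~\ref{att} to $P=\Omega\cup(U\times\inte V)$ and $D=\Omega\cup((\inte U)\times V)$. $\h$

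\medskip
The next corollary settles the question of \cite{MMW} for representable functions.

\begin{Corollary}
A nonempty set $\Omega\subset\R^m$ equals $\dom\partial f$ for a proper l.s.c.\ representable function $f$ if and only if $\Omega$ is semialgebraic and nearly convex and $\overline\Omega$ is a shadow.
\end{Corollary}
{\bf Proof.} Necessity follows from $\ri(\dom f)\subset\dom\partial f\subset\dom f$. For the converse, work in the affine hull of $\Omega$. Apply Theorem~\ref{att} with $n=0$, $U=\overline\Omega$ and $D=\Omega$, and take the model given by Proposition~\ref{sum}(b). $\h$

\section{Duality Gaps along Relations between Faces}

In this section, we create duality gaps while keeping both problems solvable. The first step turns an inclusion of kernels into a gap.

\begin{Proposition}\label{kernel}
Let $U,V$ be closed shadows with nonempty interior. Let $X\colon U\to\Sym^r_+$ be Lipschitz and such that $\{(u,X')\mid u\in U,\ X'\preceq X(u)\}$ is a shadow. Let $Y\colon V\to\Sym^r_+$ be affine. Suppose that $X(u_0)\succ0$ and $Y(v_0)\succ0$. Then for every open semialgebraic set $\mathcal O\subset\R^{m+n}$ there is an admissible function with $P=D=U\times V$ and
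\begin{equation}\label{gapset}
(U\times V)\setminus Z=\big\{(u,v)\in\mathcal O\cap(U\times V)\ \big|\ \{0\}\ne\ker Y(v)\subset\ker X(u)\big\}.
\end{equation}
\end{Proposition}
{\bf Proof.} By Theorem~\ref{SA}(b) and Proposition~\ref{sum}(c), we may assume that $\Phi(\mathcal O)=\{q_1<0,\dots,q_j<0\}$. Put $\varphi=\max_i\varphi_{q_i}$. Let $p(u,v)$ be the infimum of
$$b(z;u,v)+\varphi(z,s)+\la Y(v),\Sigma\ra$$
over $z\in Q$, $s\in[0,1]$, $S\in\R^{r\times r}$ and $\Sigma\in\Sym^r$ subject to
\begin{equation}\label{block}
\tr S=s,\qquad\begin{pmatrix}X(u)&S^T\\ S&\Sigma\end{pmatrix}\succeq0.
\end{equation}
This function is finite and has the form \eqref{adm}.

\smallskip
{\em Step 1: elimination of $S$ and $\Sigma$.} Suppose that $Y=Y(v)\succ0$, and put $X=X(u)$ and $\omega=\tr(Y^{-1}X)$. Multiply the block matrix in \eqref{block} on the left by $(\lambda Y^{-1/2},\,-Y^{1/2})$ and on the right by the transpose of this matrix. Taking the trace gives $\lambda^2\omega-2\lambda s+\la Y,\Sigma\ra\ge0$ for all $\lambda\in\R$. Hence $\la Y,\Sigma\ra\ge s^2/\omega$, with the conventions $0/0=0$ and $s^2/0=\infty$ for $s>0$. For $\omega>0$, equality holds at $S=(s/\omega)Y^{-1}X$ and $\Sigma=(s/\omega)^2Y^{-1}XY^{-1}$. For $s=0$ it holds at $S=\Sigma=0$. Therefore
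\begin{equation}\label{formula}
p(u,v)=\Psi\big(u,v,\tr(Y(v)^{-1}X(u))\big)\quad\mbox{whenever }Y(v)\succ0,
\end{equation}
where
$$\Psi(u,v,\omega)=\min_{z\in Q,\ 0\le s\le1}\{b(z;u,v)+\varphi(z,s)+s^2/\omega\},\qquad\omega\in[0,\infty].$$

{\em Step 2: properties of $\Psi$.} The function $\Psi$ is locally Lipschitz in $(u,v)$, uniformly in $\omega$. It is Lipschitz in $1/\omega$ because $s\le1$. It is also Lipschitz in $\omega\in[0,\infty)$. Indeed, it is convex and nonincreasing in $\omega$, it equals $p_0(u,v)$ at $\omega=0$, and by \eqref{key} it is at least $p_0(u,v)-\frac14\omega\max_Qq_1^2$. Since $Y\succ0$ on $\inte V$, formula \eqref{formula} shows that $p$ is admissible.

We claim that for finite $\omega$,
\begin{equation}\label{strict}
\Psi(u,v,\omega)>\Psi(u,v,\infty)\quad\Longleftrightarrow\quad(u,v)\in\mathcal O.
\end{equation}
If $(u,v)\notin\mathcal O$, both values equal $p_0(u,v)$ by \eqref{key}. If $(u,v)\in\mathcal O$, the choice $z=\Phi(u,v)$ with small $s>0$ gives $\Psi(u,v,\infty)<p_0(u,v)$. A minimizer for $\Psi(u,v,\omega)$ either has $s=0$ and value $p_0(u,v)$, or pays the positive amount $s^2/\omega$. The strict inequality follows in both cases.

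\smallskip
{\em Step 3: the primal problem.} Fix $(u,v)\in U\times V$ and put $\omega_\e=\tr(Y(v_\e)^{-1}X(u))$. Applying one congruence to all the matrices, we may assume that $Y(v_0)=I$ and $Y(v)={\rm diag}(y_i)$. Then
$$\omega_\e=\sum_i\frac{X(u)_{ii}}{(1-\e)y_i+\e}.$$
If $\ker Y(v)\subset\ker X(u)$, the terms with $y_i=0$ vanish, so $\omega_\e=\bar\omega+O(\e)$ with $\bar\omega$ finite. Otherwise $1/\omega_\e=O(\e)$, and we put $\bar\omega=\infty$. In both cases Step 2 gives $p(u,v_\e)=\Psi(u,v,\bar\omega)+O(\e)$. Hence $p(u,v)=\Psi(u,v,\bar\omega)$ and $(u,v)\in P$.

\smallskip
{\em Step 4: the dual problem.} If $Y(v)\succ0$, then \eqref{formula} and the Lipschitz continuity of $X$ give $p(u_\e,v)=p(u,v)+O(\e)$. Thus $(u,v)\in D\cap Z$.

Let $Y(v)$ be singular. The mapping $X$ is concave, so $X(u_\e)\succ0$. Step 3 applied at $(u_\e,v)$ gives
$$p(u_\e,v)=\Psi(u_\e,v,\infty)=\Psi(u,v,\infty)+O(\e).$$
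Thus $(u,v)\in D$ and $d(u,v)=\Psi(u,v,\infty)$. By \eqref{strict}, there is a gap exactly when $\bar\omega<\infty$ and $(u,v)\in\mathcal O$. This is \eqref{gapset}. $\h$

\medskip
The mechanism is already visible with $4\times4$ matrices.

\begin{Example}{\rm Let $X(w)=\left(\begin{smallmatrix}1+w_1&w_2\\ w_2&1-w_1\end{smallmatrix}\right)$, and minimize $\la X(v),\Sigma\ra$ subject to \eqref{block} with $s=1$. Here $U=V$ is the closed unit disc, and $p(u,v)=1/\tr(X(v)^{-1}X(u))$ for $|v|<1$. For $|v|=1$ we have $d(u,v)=0$, while $p(u,v)$ equals $1$ if $u=v$ and $0$ otherwise. The gap occurs exactly on the diagonal of the torus $\bd U\times\bd V$.}
\end{Example}

For the rest of this section, let
$$U=\{u\mid M(u)\succeq0\},\qquad V=\{v\mid N(v)\succeq0\}$$
be spectrahedra with nonempty interior, where $M(u)\in\Sym^a$ and $N(v)\in\Sym^{a'}$. By Lemma~\ref{normal}, we may assume that $M$ and $N$ are positive definite exactly on $\inte U$ and $\inte V$. Appending a diagonal entry $1$, we also assume that $M(u)\ne0$ for all $u$. For $1\le k<a$ and $1\le l\le a'$ put
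\begin{align*}
\Theta_{kl}&=\{(u,v)\in U\times V\mid\rank M(u)=k,\ \dim\ker N(v)=l\},\\
\mathcal O_{kl}&=\{(u,v)\in\R^{m+n}\mid\rank M(u)\ge k,\ \dim\ker N(v)\le l\}.
\end{align*}
The sets $\Theta_{kl}$ partition $\bd U\times\bd V$, and the sets $\mathcal O_{kl}$ are open. Let $\pi(u,v)$ be the pair of orthogonal projectors onto $\rge M(u)$ and $\ker N(v)$. On $\Theta_{kl}$ this mapping is continuous and semialgebraic, and each of its fibers is a product of two relatively open convex sets.

The next lemma expresses any polynomial equation in $\pi$ as an inclusion of kernels. It uses the parallel sum of Anderson and Duffin~\cite{AD}.

\begin{Lemma}\label{tensor}
For all $k,l$ as above and every polynomial $\gamma$, there are mappings $X,Y$ as in Proposition~{\rm\ref{kernel}} such that, for $(u,v)\in\mathcal O_{kl}\cap(U\times V)$,
$$\{0\}\ne\ker Y(v)\subset\ker X(u)\quad\Longleftrightarrow\quad(u,v)\in\Theta_{kl}\ \mbox{ and }\ \gamma(\pi(u,v))=0.$$
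\end{Lemma}
{\bf Proof.} For $(u,v)\in\Theta_{kl}$, let $\alpha\in\bigwedge^k\R^a$ and $\beta\in\bigwedge^l\R^{a'}$ be the exterior products of orthonormal bases of $\rge M(u)$ and $\ker N(v)$. The $(i,j)$ entry of the first projector is $\la\iota_i\alpha,\iota_j\alpha\ra$, where $\iota_i$ is contraction with the $i$th coordinate vector. It is thus a quadratic form in $\alpha$, and likewise for $\beta$. Multiplying the monomials of $\gamma$ by powers of $|\alpha|^2=|\beta|^2=1$, we find an integer $e\ge1$ and a linear mapping
$$L\colon H_1=\big({\textstyle\bigwedge^k}\R^a\big)^{\otimes e}\to H_2=\big({\textstyle\bigwedge^l}\R^{a'}\big)^{\otimes e}$$
such that
\begin{equation}\label{plucker}
\gamma(\pi(u,v))=\la L\alpha^{\otimes e},\beta^{\otimes e}\ra\quad\mbox{on }\Theta_{kl}.
\end{equation}
We regard $H_1$ and $H_2$ as subspaces of $(\R^a)^{\otimes ke}$ and $(\R^{a'})^{\otimes le}$.

For a matrix $A\succeq0$ and $1\le i\le j$, let $A_i$ act as $A$ on the $i$th factor of a $j$-fold tensor product and as the identity on the others. Define $A^{[j]}=\sum_iA_i$, and define the parallel sum $A^{(j)}$ by
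\begin{equation}\label{parallel}
\la A^{(j)}x,x\ra=\min\Big\{\sum_i\la A_ix_i,x_i\ra\ \Big|\ \sum_ix_i=x\Big\}.
\end{equation}
A tensor product of eigenvectors of $A$ with eigenvalues $\lambda_1,\dots,\lambda_j$ is an eigenvector of both operators. The eigenvalues are $\sum_i\lambda_i$ and $(\sum_i1/\lambda_i)^{-1}$, the latter being $0$ if some $\lambda_i=0$. Both operators commute with permutations of the factors.

By \eqref{parallel}, the mapping $A\mapsto A^{(j)}$ is monotone. The condition $X'\preceq A^{(j)}$ says that $\sum_i\la A_ix_i,x_i\ra-\la X'\sum_ix_i,\sum_ix_i\ra$ is a nonnegative quadratic form, which is a linear matrix inequality in $(A,X')$. The partial derivatives of $(\sum_i1/\lambda_i)^{-1}$ have sum at most $1$, so $(A+\e I)^{(j)}\preceq A^{(j)}+\e I$. Together with monotonicity, this shows that $A\mapsto A^{(j)}$ is Lipschitz.

Let $\theta_k(u)$ be the sum of the $a-k$ smallest eigenvalues of $M(u)$. Define operators on $H_2$ by
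$$X(u)=L\big(M(u)^{(ke)}|_{H_1}\big)L^T+\theta_k(u)I,\qquad Y(v)=N(v)^{[le]}|_{H_2}.$$
If $\rank M(u)>k$, then $\theta_k(u)>0$ and $X(u)\succ0$. If $\dim\ker N(v)<l$, then every exterior product of $l$ members of an eigenbasis of $N(v)$ involves a positive eigenvalue, so $Y(v)\succ0$. In particular, $X$ and $Y$ satisfy the hypotheses of Proposition~\ref{kernel}, and both sides of the asserted equivalence are false outside $\Theta_{kl}$.

On $\Theta_{kl}$, the eigenvalue formulas give $\ker Y(v)=\R\beta^{\otimes e}$ and $\rge\big(M(u)^{(ke)}|_{H_1}\big)=\R\alpha^{\otimes e}$, while $\theta_k(u)=0$. Hence $\ker X(u)=(L\alpha^{\otimes e})^\perp$, and the equivalence follows from \eqref{plucker}. $\h$

\medskip
Finally, we show that these relations account for every gap set permitted by (L3).

\begin{Lemma}\label{decomp}
Let $W\subset\bd U\times\bd V$ be semialgebraic, and suppose that $Z=(U\times V)\setminus W$ satisfies {\rm(L3)}. Then $W$ is a finite union of sets
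\begin{equation}\label{piece}
\{(u,v)\in\Theta_{kl}\mid\gamma(\pi(u,v))=0\}\cap\mathcal O,
\end{equation}
where $\gamma$ is a polynomial and $\mathcal O\subset\mathcal O_{kl}$ is open and semialgebraic.
\end{Lemma}
{\bf Proof.} Fix $k,l$ and restrict $\pi$ to $\Theta_{kl}$. By (L3), the set $W$ meets each fiber of $\pi$ in a relatively open set. By Theorem~\ref{SA}(c), the image of $\pi$ is a finite union of semialgebraic sets $T$ such that $W\cap\pi^{-1}(T)$ is open in $\pi^{-1}(T)$. This property passes to subsets of $T$. By Theorem~\ref{SA}(a), we may therefore assume that each $T$ is an open subset of an algebraic set $\{\gamma=0\}$.

Then $W_T=W\cap\pi^{-1}(T)$ is open in $\Gamma=\{(u,v)\in\Theta_{kl}\mid\gamma(\pi(u,v))=0\}$. Hence $W_T=\Gamma\cap\mathcal O$ with $\mathcal O=\mathcal O_{kl}\setminus\overline{\Gamma\setminus W_T}$. $\h$

\section{Classification of Duality Profiles}

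We now combine the constructions of Sections 4 and 5. The first theorem applies, for instance, when $U$ and $V$ are polyhedra, Euclidean balls, or semidefinite cones.

\begin{Theorem}\label{main}
Let $U\subset\R^m$ and $V\subset\R^n$ be spectrahedra with nonempty interior, and let $P,D,Z\subset U\times V$. Then $(U,V,P,D,Z)$ is the profile of a regular family if and only if $P,D,Z$ are semialgebraic and satisfy {\rm(L1)--(L3)}. In that case it is also the profile of a model.
\end{Theorem}
{\bf Proof.} Necessity is Proposition~\ref{nec}. Conversely, Theorem~\ref{att} gives an admissible function with the prescribed sets $P,D$ and no gap. By (L1) and (L2), the set $W=(U\times V)\setminus Z$ lies in $\bd U\times\bd V$. Decompose it by Lemma~\ref{decomp}. For each piece \eqref{piece}, Lemma~\ref{tensor} and Proposition~\ref{kernel} give an admissible function that has primal and dual attainment everywhere and a gap exactly on that piece.

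By Proposition~\ref{sum}, the sum of all these functions has the prescribed profile, and so does some model. Proposition~\ref{realize} supplies the regular family. $\h$

\medskip
Without regularity, the restrictions on the attainment sets reduce to semialgebraicity.

\begin{Corollary}
Let $U,V$ be nonempty shadows and let $P,D,Z\subset U\times V$ be semialgebraic, with $Z$ closed in $U\times V$. Then $(U,V,P,D,Z)$ is the profile of a family. If $U$ and $V$ are relatively open, these conditions are also necessary.
\end{Corollary}
{\bf Proof.} Necessity follows from Proposition~\ref{nec}. For sufficiency, consider the half-spaces $\R^m\times\R_+$ and $\R^n\times\R_+$, and identify the product of their boundaries with $\R^{m+n}$. Prescribe the sets $P,D,\overline Z$ there, and prescribe attainment and zero gap everywhere else. Theorem~\ref{main} applies. Fixing the two extra parameters at $0$ gives a family with profile $(\R^m,\R^n,P,D,\overline Z)$.

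Take its direct sum with two further families. The first has zero cost and a constraint that is feasible exactly for $u\in U$. For the second, write $V=\{v\mid N(v)+\mathcal C\zeta\succeq0\mbox{ for some }\zeta\}$. Let $\A$ be the inclusion mapping of $(\rge\mathcal C)^\perp$, and put $B=0$ and $c(v)=\A^*N(v)$. Its dual is feasible exactly for $v\in V$. On $U\times V$, both added families have primal and dual values equal to $0$ and attained. Hence the direct sum has the required profile. $\h$

\medskip
We return to regular families and pass from spectrahedra to arbitrary shadows, which need not be closed. The next lemma removes the auxiliary variables.

\begin{Lemma}\label{elim}
Let $\widetilde U=\{w=(u,u')\mid M(w)\succeq0\}$ be a spectrahedron with projection $U$. Let $\tilde f$ be a model with feasibility sets $\widetilde U,V$ whose zero-gap set is the preimage of a set $Z\subset U\times V$. Then some model has feasibility sets $U,V$ and zero-gap set $Z$.
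\end{Lemma}
{\bf Proof.} Put $\rho(w)=|w|^2-\tr M(w)^{1/2}$ on $\widetilde U$ and $\rho=\infty$ elsewhere. Since
$$\tr A^{1/2}=\max\Big\{\tr S\ \Big|\ S=S^T,\ \begin{pmatrix}A&S\\ S&I\end{pmatrix}\succeq0\Big\},$$
the function $\rho$ is representable and strongly convex. It is continuous on $\widetilde U$. Define
$$f(x,u)=\min_{u'}\{\tilde f(x,u,u')+\rho(u,u')\}.$$
As $\tilde f$ has an affine minorant and $\rho$ grows quadratically, the minimum is attained and $f$ is proper, l.s.c.\ and representable. Its primal feasibility set is $U$. Writing $\tilde p,\tilde d$ for the values of $\tilde f$, we have
$$p_f(u,v)=\inf_{w\in\widetilde U_u}\{\tilde p(w,v)+\rho(w)\},$$
where $\widetilde U_u$ is the fiber of $\widetilde U$ over $u$. If $v\notin V$, then $\tilde p(\cdot,v)$ takes the value $-\infty$, and so does $p_f(\cdot,v)$.

Let $v\in V$. The function $\psi=\tilde d(\cdot,v)+\rho$ is l.s.c.\ and strongly convex. Hence $u\mapsto\min_{\widetilde U_u}\psi$ is a proper l.s.c.\ convex minorant of $p_f(\cdot,v)$. It follows that the dual feasibility set of $f$ is $V$ and that $d_f(u,v)\ge\min_{\widetilde U_u}\psi$. For $w\in\widetilde U_u$, let $w_\e\to w$ along a segment from an interior point of $\widetilde U$. Lemma~\ref{radial}(a) gives $d_f(u,v)\le\lim[\tilde p(w_\e,v)+\rho(w_\e)]=\psi(w)$. Thus $d_f(u,v)=\psi(\bar w)$, where $\bar w$ minimizes $\psi$ on $\widetilde U_u$.

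We claim that $\bar w\in\ri\widetilde U_u$. Take $w\in\widetilde U_u$, and put $A=M(\bar w)$, $A'=M(w)$ and $k=\rank A$. Suppose that $\rge A'\not\subset\rge A$. For $0<\e\le\frac12$, the decreasingly ordered eigenvalues of $A_\e=(1-\e)A+\e A'$ satisfy
$$\lambda_i(A_\e)\ge(1-\e)\lambda_i(A),\qquad\lambda_{k+1}(A_\e)\ge\e\lambda_{k+1}(A+A')>0.$$
Therefore $\tr A_\e^{1/2}\ge\tr A^{1/2}+c\sqrt\e-O(\e)$ with $c>0$. By convexity, the other terms of $\psi$ increase by at most $O(\e)$ from $\bar w$ to $\bar w+\e(w-\bar w)$. This contradicts minimality. Hence $\rge A'\subset\rge A$, so the segment from $w$ to $\bar w$ extends beyond $\bar w$ within $\widetilde U_u$. The claim follows.

If $(u,v)\in Z$, then $\tilde p=\tilde d$ on the fiber, so $p_f(u,v)=d_f(u,v)$. Otherwise $\tilde p(\bar w,v)+\rho(\bar w)>\psi(\bar w)$. By the claim, the finite convex function $\tilde p(\cdot,v)+\rho$ on $\widetilde U_u$ is continuous at $\bar w$. It therefore exceeds $\psi(\bar w)$ by a positive constant on a neighborhood of $\bar w$. The same holds outside that neighborhood, since the function majorizes the strongly convex function $\psi$. Thus $p_f(u,v)>d_f(u,v)$. $\h$

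\medskip
We can now describe all sets on which strong duality holds.

\begin{Theorem}\label{gaps}
Sets $U\subset\R^m$, $V\subset\R^n$ and $Z\subset U\times V$ are the feasibility sets and the zero-gap set of a regular family if and only if the following conditions hold:
\begin{enumerate}
\item $U$ and $V$ are shadows with nonempty interior;
\item $Z$ is semialgebraic and contains $U\times\inte V$ and $(\inte U)\times V$;
\item $Z$ satisfies {\rm(L3)}.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Necessity is Proposition~\ref{nec}. Conversely, by Lemma~\ref{normal}, the sets $U,V$ are projections of spectrahedra $\widetilde U,\widetilde V$ with nonempty interior. The projections map interiors into interiors, and they map relatively open convex sets onto relatively open convex sets. Hence the preimage $\widetilde Z\subset\widetilde U\times\widetilde V$ of $Z$ satisfies (b) and (c).

Theorem~\ref{main}, with $P=D=\widetilde U\times\widetilde V$, gives a model with zero-gap set $\widetilde Z$. Apply Lemma~\ref{elim}, transpose, apply it again, and transpose back. The resulting model has feasibility sets $U,V$ and zero-gap set $Z$. Proposition~\ref{realize} completes the proof. $\h$

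\begin{Remark}{\rm The function $\rho$ in Lemma~\ref{elim} can destroy attainment, so Theorem~\ref{gaps} does not prescribe $P$ and $D$ together with $Z$. We do not know whether the joint statement of Theorem~\ref{main} holds for all shadows $U$ and $V$ with nonempty interior.}
\end{Remark}

\end{document}
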